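\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Num}{\mathcal{N}}
\newcommand{\Fix}{\textnormal{Fix}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\dode}{\mathcal{D}}

\title{\textbf{A short proof of the asymptotic formulas for the \\ number of inequivalent linear codes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

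\begin{document}
\maketitle

\begin{abstract}
Fix a prime power $q$. Di Giusto and Ravagnani determined the asymptotic number of permutation, monomial, and semilinear equivalence classes of $q$-ary linear codes of length $n$ and dimension $k=k(n)$, for $k$ in a window of width $O(\sqrt n)$ around $n/2$. Their proof depends on estimates of Hou for numbers of invariant subspaces. We give a short, self-contained proof that treats the three equivalences at once and uses only elementary linear algebra and the Burnside Lemma. It also gives the exact range of the formulas: for fixed $q$, they hold if and only if $\min\{k,n-k\}-2\log_q n\to+\infty$.
\end{abstract}

\section{Introduction}

Linear codes are usually classified up to the action of the permutation, the monomial, or the semilinear group. A code with no symmetries other than scalars has an equivalence class of the largest possible size. One therefore expects the number of classes to be close to the number of codes divided by that size. The difficulty in proving this is that codes with many symmetries, although rare, lie in small classes and could account for many of them.

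Let $q=p^h$ be fixed, with $p$ prime, and let $K_q=\prod_{j\ge1}(1-q^{-j})$. Di Giusto and Ravagnani \cite[Theorem 4.1]{DGR} proved that, as $n\to\infty$, the three numbers of classes of codes of length $n$ and dimension $k=k(n)$ are asymptotic to
\[
\frac{q^{k(n-k)}}{K_q\,n!},\qquad
\frac{q^{k(n-k)}}{K_q\,n!\,(q-1)^{n-1}},\qquad
\frac{q^{k(n-k)}}{K_q\,h\,n!\,(q-1)^{n-1}},
\]
under a condition $(\star)$ that forces $|k-n/2|=O(\sqrt n)$. In Theorem~\ref{thm:main} we prove these formulas from first principles, under the weaker condition
\begin{equation}\label{eq:range}
\min\{k,n-k\}-2\log_q n\longrightarrow+\infty. \tag{$\dagger$}
\end{equation}
We also show that \eqref{eq:range} is necessary.

The proof comes from one observation. Suppose that $g$ fixes the code $\code$, and that $U$ is a subspace for which the sum $\code+U+gU$ is direct. Then
\[
\code=(\code+U)\cap g(\code+U).
\]
Thus $\code$ can be recovered from its image in $\F_q^n/U$, and this quotient has fewer $k$-dimensional subspaces than $\F_q^n$, by a factor of about $q^{k\dim U}$. One lemma turns this into a bound for the number of all codes fixed by $g$. A second lemma shows that few group elements lack a large $U$ with $U\cap gU=0$. The theorem then follows by summing a geometric series.

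We briefly review the earlier work. The number of classes of binary codes of unrestricted dimension was studied by Wild \cite{Wild00}. After Lax \cite{Lax} found an error in the argument, proofs were given by Wild \cite{Wild05} and Hou \cite{Hou07}. Hou treated every $q$ and all three equivalences in \cite{Hou05,Hou09}. The proof in \cite{DGR} imports his bounds on the number of fixed codes. These count codes of all dimensions together, which is why $k$ has to be close to $n/2$ there.

For a prescribed dimension with $\min\{k,n-k\}\ge(2+\varepsilon)\log_q n$, where $\varepsilon>0$ is fixed, almost all codes have only scalar monomial automorphisms. This is due to Lefmann, Phelps and R\"odl \cite{LPR} for $q=2$, and to Li, Wang and Zhou \cite{LWZ} for every fixed $q$. Both papers also show that the constant $2$ cannot be lowered. For such a statement it is enough to consider automorphisms of prime order, and by itself it does not give the number of classes; see \cite[Section 4]{Wild05}. The proofs in \cite{Wild05,LWZ} count invariant subspaces through the primary decomposition, with a separate analysis of the unipotent case. The argument below needs no such decomposition, and it applies in the same way to elements of any order, linear or not.

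Several of our ingredients have precedents. The reduction through the Burnside Lemma is the one used in \cite{Wild00,Hou05,DGR}. Sorting group elements by how much they move is the classical method for counting unlabelled graphs; see for instance \cite{Wright}. Proportions of fixed subspaces have been bounded in group theory under the name of fixed point ratios \cite{FM}. Subspaces with $U\cap gU=0$ were studied, for linear $g$, in \cite{BH,Sourour}. No result from the papers cited above is needed in our proofs.

\paragraph*{Outline.}
Section~\ref{sec:prelim} fixes the notation and recalls condition $(\star)$. Section~\ref{sec:fixed} contains the two lemmas and the resulting estimate for the number of fixed codes. The main theorem and its converse are in Section~\ref{sec:main}. In Section~\ref{sec:total} we deduce the known formulas for unrestricted dimension, and the proportion of classes having a given dimension in the range \eqref{eq:range}.

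\section{Preliminaries and problem statement}\label{sec:prelim}

The prime power $q=p^h$ is fixed, and all limits are for $n\to\infty$. We write $[n]=\{1,\dots,n\}$, we let $e_1,\dots,e_n$ be the standard basis of $\F_q^n$, and $\langle\,\cdot\,\rangle$ denotes the $\F_q$-span.

A \textbf{code} is a subspace of $\F_q^n$. For $0\le k\le n$, let $\G(k,n)$ be the set of codes of dimension $k$. With $K_q(r)=\prod_{j=1}^r(1-q^{-j})$, its cardinality is
\begin{equation}\label{eq:qbin}
\binom nk_q=\prod_{j=0}^{k-1}\frac{q^{n-j}-1}{q^{k-j}-1}
=q^{k(n-k)}\,\frac{K_q(n)}{K_q(k)\,K_q(n-k)}.
\end{equation}
Each factor of the product is at least $q^{n-k}$, and $K_q(r)$ decreases to $K_q>0$. Hence
\begin{equation}\label{eq:bounds}
q^{k(n-k)}\le\binom nk_q\le\frac{q^{k(n-k)}}{K_q},
\end{equation}
and
\begin{equation}\label{eq:limit}
\binom nk_q\sim\frac{q^{k(n-k)}}{K_q}\qquad\text{if }\min\{k,n-k\}\to\infty.
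\end{equation}

The \textbf{semilinear group} $\Gamma$ consists of the maps
\begin{equation}\label{eq:g}
g:\ \sum_{i=1}^n x_ie_i\longmapsto\sum_{i=1}^n\sigma(x_i)\,\lambda_i\,e_{\pi(i)},
\end{equation}
where $\sigma\in\textnormal{Aut}(\F_q)$, $\lambda_1,\dots,\lambda_n\in\F_q^*$, and $\pi$ is a permutation of $[n]$. Such a map is an additive bijection and satisfies $g\langle v_1,\dots,v_r\rangle=\langle gv_1,\dots,gv_r\rangle$, so $\Gamma$ acts on $\G(k,n)$. The \textbf{monomial group} $\M$ is the subgroup given by $\sigma=\textnormal{id}$, and the \textbf{permutation group} $\Sym$ is the subgroup of $\M$ given by $\lambda_1=\dots=\lambda_n=1$. We let $\Delta\subseteq\M$ be the group of the $q-1$ nonzero scalar maps. Its elements fix every code.

\begin{notation}
For $G\in\{\Sym,\M,\Gamma\}$, let $\Num^G_{k,n}$ be the number of orbits of $G$ on $\G(k,n)$, and let $c_G=|G|/|G\cap\Delta|$. Thus
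\[
c_\Sym=n!,\qquad c_\M=n!\,(q-1)^{n-1},\qquad c_\Gamma=h\,n!\,(q-1)^{n-1}.
\]
For $g\in\Gamma$ we put $\Fix_k(g)=\{\code\in\G(k,n)\mid g\code=\code\}$.
\end{notation}

In this notation the Burnside Lemma reads
\begin{equation}\label{eq:burnside}
c_G\,\Num^G_{k,n}=\binom nk_q+\frac1{|G\cap\Delta|}\sum_{g\in G\setminus\Delta}|\Fix_k(g)|.
\end{equation}
Let $g^*$ be obtained from $g$ by inverting every $\lambda_i$. For the standard inner product we have $gx\cdot g^*y=\sigma(x\cdot y)$, so $(g\code)^\perp=g^*(\code^\perp)$. The involution $g\mapsto g^*$ preserves $\Sym$, $\M$, $\Gamma$ and $\Delta$. It follows that
\begin{equation}\label{eq:dual}
\Num^G_{k,n}=\Num^G_{n-k,n}.
\end{equation}

\paragraph{Problem statement.}
Theorem 4.1 of \cite{DGR} asserts that $\Num^G_{k,n}\sim q^{k(n-k)}/(K_qc_G)$ for each of the three groups, provided that $k=k(n)$ satisfies
\begin{equation}\label{eq:star}
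\tfrac14n^2-\varepsilon n+A\sqrt n-k(n-k)\longrightarrow-\infty, \tag{$\star$}
\end{equation}
where $A$ and $\varepsilon$ are certain positive constants taken from \cite{Hou05}. Since $\frac14n^2-k(n-k)=(k-n/2)^2$, this condition gives $|k-n/2|\le\sqrt{\varepsilon n}$ for large $n$. So \eqref{eq:star} implies \eqref{eq:range}, whatever the constants are, and we aim to prove the formulas under \eqref{eq:range}. By \eqref{eq:limit}, the task is to show that the sum in \eqref{eq:burnside} is $o(q^{k(n-k)})$.

\section{Fixed codes with given dimension}\label{sec:fixed}

We measure how far a map is from being a scalar by a single parameter.

\begin{definition}
Let $g\in\Gamma$. A family of vectors $u_1,\dots,u_t\in\F_q^n$ is \textbf{$g$-free} if the $2t$ vectors $u_1,gu_1,\dots,u_t,gu_t$ are linearly independent. We denote by $\tau(g)$ the largest size of a $g$-free family.
\end{definition}

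Equivalently, $\tau(g)$ is the largest dimension of a subspace $U$ with $U\cap gU=0$. Such subspaces are called \emph{anti-invariant} in \cite{Sourour}.

\subsection{The codes fixed by one map}

The first lemma says that a map with a large free family fixes few codes.

\begin{lemma}\label{lem:fix}
Let $g\in\Gamma$, $0\le t\le\tau(g)$ and $0\le k\le n$. Then
\[
|\Fix_k(g)|\le\frac{q^{k(n-k)}}{K_q}\left(q^{-k}+q^{2t-(n-k)}\right)^t.
\]
\end{lemma}

\begin{proof}
Fix a $g$-free family $u_1,\dots,u_t$. For $B\subseteq[t]$ put $U_B=\langle u_i\mid i\in B\rangle$ and $W_B=U_B\oplus gU_B$. To each $\code\in\Fix_k(g)$ assign a set $B$ that is maximal subject to $\code\cap W_B=0$, and put $\dode=\code\oplus U_B$. We have $g\dode=\code\oplus gU_B$, and the sum $\code+U_B+gU_B$ is direct, so
\[
\code=\dode\cap g\dode.
\]
It is therefore enough to count the spaces $\dode$ that arise from each $B$. Write $b=|B|$ and $d=t-b$, so that $\dim\dode=k+b$.

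Let $i\in[t]\setminus B$. By maximality, $\code$ contains a nonzero vector of $W_{B\cup\{i\}}$, and this vector is not in $W_B$. Subtracting its component in $U_B\subseteq\dode$, we find a vector
\[
z_i=v_i+w_i\in\dode,\qquad\text{with } 0\ne v_i\in\langle u_i,gu_i\rangle \text{ and } w_i\in gU_B.
\]
There are at most $q^{b+2}$ vectors of this form, hence at most $q^{d(b+2)}$ possibilities for the tuple $(z_i)_{i\notin B}$. For each tuple, the $t$ vectors $u_i$ $(i\in B)$ and $z_i$ $(i\notin B)$ are linearly independent, because the $v_i$ are independent modulo $W_B$. So they lie in exactly $\binom{n-t}{k+b-t}_q=\binom{n-t}{k-d}_q$ spaces of dimension $k+b$. By \eqref{eq:bounds}, the number of spaces $\dode$ arising from $B$ is at most
\[
q^{d(b+2)}\,\frac{q^{(k-d)(n-k-b)}}{K_q}
=\frac{q^{k(n-k)}}{K_q}\,\bigl(q^{-k}\bigr)^{b}\,\bigl(q^{2b+2-(n-k)}\bigr)^{d}.
\]
If $d>0$ then $2b+2\le2t$, so we may replace $2b+2$ by $2t$ in this bound. Summing over all $B\subseteq[t]$ with the binomial theorem gives the result.
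\end{proof}

\begin{example}
The transposition of the first two coordinates has the free family $u_1=e_1$. It fixes the codes contained in the hyperplane $x_1=x_2$ and the codes containing $e_1-e_2$. For large $k$ and $n-k$, these make up fractions of about $q^{-k}$ and $q^{-(n-k)}$ of $\G(k,n)$. This explains the two terms in Lemma~\ref{lem:fix}.
\end{example}

\subsection{Summing over the group}

The second lemma says that a map without a large free family acts as a scalar on most coordinates.

\begin{lemma}\label{lem:count}
Let $t\ge0$ and $n\ge2t+2$. If $g\in\Gamma$ has $\tau(g)=t$, then $g\in\M$, and there is $\lambda\in\F_q^*$ such that $ge_i=\lambda e_i$ for all but at most $2t$ indices $i$. In particular, $\tau(g)=0$ implies $g\in\Delta$, and at most $q\,(qn)^{2t}$ elements $g\in\Gamma$ have $\tau(g)=t$.
\end{lemma}

\begin{proof}
Write $g$ as in \eqref{eq:g}. Consider the $g$-free families $u_1,\dots,u_r$ for which $W=\langle u_1,gu_1,\dots,u_r,gu_r\rangle$ is spanned by standard basis vectors; the empty family is one of them. Take one with $r$ largest, and let $J=\{i\in[n]\mid e_i\notin W\}$. Then $|J|=n-2r\ge n-2t\ge2$. Since the family cannot be extended, there are no distinct $i,j\in J$ and $u\in\F_q^n$ with
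\begin{equation}\label{eq:extend}
W+\langle u,gu\rangle=W+\langle e_i,e_j\rangle.
\end{equation}
We use this three times. Let $i,j\in J$ be distinct.
\begin{enumerate}
\item We have $\pi(i)\ne j$, as otherwise $u=e_i$ satisfies \eqref{eq:extend}. So $\pi$ never maps an element of $J$ to a different element of $J$.
\item We have $\pi(i)=i$. Otherwise step 1 gives $\pi^{-1}(i)\notin J$, that is, $g^{-1}e_i\in W$. It also gives $ge_j\in W+\langle e_j\rangle$. Then $u=e_j+g^{-1}e_i$, for which $gu=ge_j+e_i$, satisfies \eqref{eq:extend}.
\item Let $a\in\F_q$ and $u=e_i+ae_j$. By step 2, $gu=\lambda_ie_i+\sigma(a)\lambda_je_j$. As \eqref{eq:extend} fails, $u$ and $gu$ are proportional, so $\sigma(a)\lambda_j=a\lambda_i$. Taking $a=1$ gives $\lambda_i=\lambda_j$, and then $\sigma=\textnormal{id}$.
\end{enumerate}
This proves the first assertion. Consequently $g$ is determined by $\lambda$, by a set of $2t$ indices containing $[n]\setminus J$, and by a monomial map on those $2t$ coordinates. The number of choices is $(q-1)\binom n{2t}(2t)!\,(q-1)^{2t}\le q\,(qn)^{2t}$.
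\end{proof}

It remains to multiply the two bounds and add up.

\begin{proposition}\label{prop:sum}
Suppose that $k=k(n)\le n/2$ and $n^2q^{-k}\to0$. Then
\[
\sum_{g\in\Gamma\setminus\Delta}|\Fix_k(g)|=o\bigl(q^{k(n-k)}\bigr).
\]
\end{proposition}

\begin{proof}
Put
\[
T=\left\lfloor\frac{n-k-\sqrt n}2\right\rfloor,\qquad \delta=q^{-k}+q^{-\sqrt n},\qquad \rho=(qn)^2\delta.
\]
By assumption $\rho\to0$. Let $n$ be so large that $\rho\le1/2$ and $T\ge n/5$. For $t\le T$ we have $q^{-k}+q^{2t-(n-k)}\le\delta$. Apply Lemma~\ref{lem:fix} to each $g\notin\Delta$, with $t=\min\{\tau(g),T\}$. Count the elements with $\tau(g)<T$ by Lemma~\ref{lem:count}, and the others by $|\Gamma|\le h(qn)^n$. This gives
\[
\frac{K_q}{q^{k(n-k)}}\sum_{g\in\Gamma\setminus\Delta}|\Fix_k(g)|
\le q\sum_{t=1}^{T-1}\rho^t+h\,(qn)^n\delta^T
\le2q\rho+h\,(qn)^n\delta^T.
\]
If $k\ge\sqrt n$, then $(qn)^n\delta^T\le(qn)^n\bigl(2q^{-\sqrt n}\bigr)^{n/5}$. If $k<\sqrt n$, then $n-2T\le2\sqrt n+2$, and so $(qn)^n\delta^T=(qn)^{n-2T}\rho^T\le(qn)^{2\sqrt n+2}\,2^{-n/5}$. Both bounds tend to $0$.
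\end{proof}

\section{Asymptotics of $\Num_{k(n),n}$}\label{sec:main}

We can now prove the main theorem. Since \eqref{eq:star} implies \eqref{eq:range}, it contains \cite[Theorem 4.1]{DGR}.

\begin{theorem}\label{thm:main}
Let $q=p^h$ be fixed, with $p$ prime, and suppose that $k=k(n)$ satisfies $\min\{k,n-k\}-2\log_qn\to+\infty$. Then, as $n\to\infty$,
\[
\Num^\Sym_{k,n}\sim\frac{q^{k(n-k)}}{K_q\,n!},\qquad
\Num^\M_{k,n}\sim\frac{q^{k(n-k)}}{K_q\,n!\,(q-1)^{n-1}},\qquad
\Num^\Gamma_{k,n}\sim\frac{q^{k(n-k)}}{K_q\,h\,n!\,(q-1)^{n-1}}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:dual} we may replace $k$ by $\min\{k,n-k\}$, so that $k\le n/2$ and $n^2q^{-k}\to0$. Each of the three groups $G$ is contained in $\Gamma$, so the sum in \eqref{eq:burnside} is $o(q^{k(n-k)})$ by Proposition~\ref{prop:sum}. Now \eqref{eq:limit} gives $c_G\,\Num^G_{k,n}\sim q^{k(n-k)}/K_q$.
\end{proof}

\begin{example}
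The theorem applies to $k=\lfloor Rn\rfloor$ for every fixed rate $0<R<1$, whereas \eqref{eq:star} requires $R=1/2$. It also applies to $k=\lceil2\log_qn+\log\log n\rceil$.
\end{example}

The hypothesis cannot be weakened. The obstruction comes from the transpositions, which were used for a lower bound in the same way in \cite[Section 1]{Wild05}.

\begin{proposition}\label{prop:converse}
Let $q$ be fixed and $0\le k=k(n)\le n$. If one of the three formulas in Theorem~\ref{thm:main} holds, then $k$ satisfies \eqref{eq:range}.
\end{proposition}

\begin{proof}
Suppose that the formula holds for $G$. By \eqref{eq:dual} we may assume $k\le n/2$. The transposition of the coordinates $i$ and $j$ lies in $G\setminus\Delta$. It fixes each of the $\binom{n-1}k_q\ge q^{k(n-k)-k}$ codes of dimension $k$ in the hyperplane $x_i=x_j$. Hence \eqref{eq:burnside} gives
\[
\frac{c_G\,\Num^G_{k,n}}{q^{k(n-k)}}\ge\frac{\binom nk_q}{q^{k(n-k)}}+\frac1{q-1}\binom n2q^{-k}.
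\]
The left side tends to $1/K_q$, so $n^2q^{-k}$ is bounded and $k\to\infty$. By \eqref{eq:limit}, the first term on the right then also tends to $1/K_q$. Therefore $n^2q^{-k}\to0$.
\end{proof}

\begin{remark}
The sum in Proposition~\ref{prop:sum} is an upper bound for the number of codes in $\G(k,n)$ fixed by some $g\in\Gamma\setminus\Delta$. By \eqref{eq:bounds} and duality, it follows that under \eqref{eq:range} a uniformly random code in $\G(k,n)$ has stabilizer $\Delta$ in $\Gamma$ with probability tending to $1$. This includes the rigidity theorems of \cite{LPR,LWZ} for $\min\{k,n-k\}\ge(2+\varepsilon)\log_qn$.
\end{remark}

\section{Asymptotics of $\Num_n$ and of $\Num_{k(n),n}/\Num_n$}\label{sec:total}

Let $S(n)=\sum_{k=0}^n\binom nk_q$ be the number of codes of length $n$, and let $\Num_n^G=\sum_{k=0}^n\Num^G_{k,n}$ be the number of their classes. Hou's formulas for $\Num_n^G$ \cite{Hou05,Hou09} now follow from the count in each dimension. So do the formulas of \cite[Section 5]{DGR} for $S(n)$ and for the proportion of classes with a given dimension, the latter in the range \eqref{eq:range}. To state them, put
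\[
\Theta_n=\sum_{j\in\Z}q^{-(j-n/2)^2}.
\]
This number depends only on $q$ and on the parity of $n$. It is the Jacobi constant $\theta_3(1/q)$ for even $n$, and $\theta_2(1/q)$ for odd $n$.

\begin{corollary}
Let $q$ be fixed and $G\in\{\Sym,\M,\Gamma\}$. Then
\[
S(n)\sim\frac{\Theta_n}{K_q}\,q^{n^2/4}\qquad\text{and}\qquad \Num_n^G\sim\frac{S(n)}{c_G}.
\]
If $k=k(n)$ satisfies \eqref{eq:range}, then $\Num^G_{k,n}/\Num^G_n\sim q^{-(k-n/2)^2}/\Theta_n$.
\end{corollary}

\begin{proof}
By \eqref{eq:limit} and Theorem~\ref{thm:main}, both $\binom nj_q$ and $c_G\,\Num^G_{j,n}$ are asymptotic to $q^{n^2/4-(j-n/2)^2}/K_q$ along every sequence $j=j(n)$ with $|j-n/2|\le n/4$. Choosing for each $n$ the $j$ with the largest relative error, we see that these estimates are uniform in that range. Hence both sums over that range are asymptotic to $\Theta_nq^{n^2/4}/K_q$. By \eqref{eq:bounds} and $\Num^G_{j,n}\le\binom nj_q$, the remaining values of $j$ contribute at most $c_G(n+1)q^{3n^2/16}/K_q=o(q^{n^2/4})$ to either sum. This proves the first two formulas. The third follows from them and Theorem~\ref{thm:main}.
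\end{proof}

\end{document}
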